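# The Geometric Median in One Pass: Space Limits and an Algorithm That Attains Them

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the memory needed to compute a $(1+\epsilon)$-approximate geometric median of points in $\mathbb R^d$ that are read once, in arbitrary order. The best previous bounds come from coresets: $\tilde O(\min(d/\epsilon^2,\,d^{3/2}/\epsilon))$ bits in general, and $\tilde O(\epsilon^{-d/(d+1)})$ bits in fixed dimension. We show that the answer is $\tilde\Theta(d/\sqrt\epsilon)$ bits in every dimension. The same bound gives the optimal message length when the points are split among machines that each send one message to a server. The lower bound adapts an idea from one-shot federated learning: unseen data can move the minimizer, so a summary must describe the gradient at many locations. The algorithm runs in polynomial time. It keeps a small sample together with a Fourier sketch of the sample's error, so that two Monte Carlo errors multiply. We also show that $\tilde\Theta(d/\delta)$ bits are necessary and sufficient to approximate multivariate spatial ranks uniformly to within $\delta$.

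**Keywords:** Geometric median, Streaming algorithms, One-shot communication, Coresets, Spatial ranks.

## 1. Introduction

The geometric median of a point set minimizes the sum of Euclidean distances to the points. It is a classical facility location problem and a standard robust substitute for the mean. The mean can be maintained with $d$ running sums. The median has no such formula, so it is natural to ask how much one must remember in order to find it.

In this paper, the points arrive once and in arbitrary order, at one machine or at several. The goal is to output a point whose cost is within a factor $1+\epsilon$ of optimal. We determine the required memory up to poly-logarithmic factors:

- Every algorithm needs $\Omega(d/\sqrt\epsilon)$ bits.
- A polynomial-time algorithm uses $\tilde O(d/\sqrt\epsilon)$ bits, including its random seed.
- The gradient of the average distance, known as the spatial rank function, can be sketched to uniform accuracy $\delta$ in $\tilde O(d/\delta)$ bits, and this is optimal.

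### 1.1 Background

#### 1.1.1 Upper bounds

Random sampling gives a solution from $\tilde O(\epsilon^{-2})$ points (Cohen et al., 2016), and $\Omega(\epsilon^{-2})$ samples are necessary (see Carmel et al., 2026). Smaller summaries come from *coresets*, which are weighted subsets that preserve the cost of every candidate center. They can be maintained on a stream by merge-and-reduce (Har-Peled and Mazumdar, 2004).

Huang et al. (2023) constructed coresets of $\tilde O(\sqrt d/\epsilon)$ points, and of $\tilde O(\epsilon^{-1/2})$ points when $d=1$. Afshani and Schwiegelshohn (2024) obtained $\tilde O(\epsilon^{-d/(d+1)})$ points for fixed $d$. Each stored point costs $\tilde O(d)$ bits.

#### 1.1.2 Lower bounds

Coresets need $\Omega(\epsilon^{-2})$ points in high dimension (Cohen-Addad et al., 2022), and the exponent of Afshani and Schwiegelshohn is tight. Zhu et al. (2024) asked whether coresets are the most efficient way to compress a clustering instance. They proved that this is so in high dimension, for any constant number $k\ge2$ of centers, if all costs must be preserved.

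These results do not constrain an algorithm that only reports a good center. Andoni et al. (2020) drew the same distinction for support vector machines. To our knowledge, the one-pass complexity of the geometric median was open for every $d\ge 2$.

#### 1.1.3 One-shot learning

Salehkaleybar, Sharifnassab and Golestani (2019) studied the minimization of a smooth, strongly convex expected loss from one message per machine. Their lower bound rests on the observation that unknown linear terms can displace the minimizer. Finding it is then as hard as learning the gradient throughout a region. Their estimator accordingly learns that gradient field, at several resolutions.

We use both ideas. Their theorems do not apply here, because our data are adversarial and our objective need be neither smooth nor strongly convex.

### 1.2 Our contributions

Table 1 lists the results. For every $d\ge2$, finding the median takes polynomially less space, as a function of $1/\epsilon$, than storing a coreset.

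| Task | Previous upper bound | This paper | Ref. |
|---|---|---|---|
| Median, $d=1$ | $\tilde O(\epsilon^{-1/2})$ | $\tilde\Theta(\epsilon^{-1/2})$ | Th. 1, 4 |
| Median, fixed $d\ge2$ | $\tilde O(\epsilon^{-d/(d+1)})$ | $\tilde\Theta(\epsilon^{-1/2})$ | Th. 1, 4 |
| Median, any $d$ | $\tilde O(\min(d/\epsilon^2,d^{3/2}/\epsilon))$ | $\tilde\Theta(d/\sqrt\epsilon)$ | Th. 1, 4 |
| Spatial ranks | $\tilde O(d/\delta^2)$ by sampling, one query | $\tilde\Theta(d/\delta)$, all grid queries | Th. 5 |

*Table 1: Memory in bits.*

The algorithm draws on several known tools:

- random Fourier features (Rahimi and Recht, 2007) and the representation of distance by Gaussian kernels (Schoenberg, 1938);
- variance reduction by estimating a correction to a coarse approximation, as in multilevel Monte Carlo (Heinrich, 1998);
- ring decompositions (Chen, 2009) and dyadic trees that refine only heavy intervals (Shrivastava et al., 2004);
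- buckets balanced by mass times length (Huang et al., 2023).

Cohen et al. (2016) observed and exploited the fact that the objective has at most one weakly curved direction. Lemma 6 is a global form of that fact.

The new components are two sketches. The first approximates the whole gradient field. The second compares two costs, with an error controlled by the curvature between the two points.

### 1.3 Outline

Section 2 sets up the model. Section 3 gives the lower bound, Section 4 the algorithm, and Section 5 the result on spatial ranks. Section 6 discusses what remains open. The proofs are in the appendices.

## 2. Problem Definition

Let $P$ be a multiset of $n\le N$ points of $\{-\Delta,\dots,\Delta\}^d$, where $N$ and $\Delta$ are known. Define
$$F(x)=\sum_{p\in P}\|x-p\|,\qquad \nabla F(x)=\sum_{p\in P}\operatorname{sgn}(x-p),$$
where $\operatorname{sgn}(z)=z/\|z\|$ and $\operatorname{sgn}(0)=0$. The vector $\nabla F(x)$ is always a subgradient of $F$. Fix a minimizer $x^*$, and write $F^*=F(x^*)$ and $\mathcal E(x)=F(x)-F^*$.

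The points are divided arbitrarily among $m$ machines. Each machine reads its points once, using $B$ bits of memory, and sends its memory to a server. Given $\epsilon\in(0,1/2]$, the server must output $\hat x$ with $\mathcal E(\hat x)\le\epsilon F^*$, with probability at least $2/3$. The case $m=1$ is the insertion-only streaming model. In that case we also count the memory used to compute $\hat x$.

For an accuracy parameter $\delta\in(0,10^{-6}]$, put
$$\Gamma=\lceil 30Nd\Delta/\delta^2\rceil,\qquad \Lambda=\ln\Gamma,\qquad X=\{x\in\Gamma^{-1}\mathbb Z^d:\|x\|\le\Gamma\}.$$
Then $\Lambda>30$, $P\subseteq X$ and $|X|\le\Gamma^{3d}$. The notations $\tilde O$ and $\lesssim$ hide factors $\Lambda^{O(1)}$ with absolute exponents. We write $\gamma=\sqrt{2/\pi}$.

## 3. Main Lower Bound

**Theorem 1.** *Let $d\ge1$, $\epsilon\le10^{-5}$, $N\ge\epsilon^{-1/2}$ and $\Delta\ge40\sqrt{d/\epsilon}$. Every algorithm needs $B=\Omega(d/\sqrt\epsilon)$, even with free shared randomness. For $m\ge2$, the bound holds for the message length even if memory is unlimited.*

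The proof is in Appendix B. The first part of the input places $\Theta(1/\sqrt\epsilon)$ points near the nodes of a grid, and each displacement encodes $\Omega(d)$ bits. The second part cancels the pull of all these points except one. The remaining point is then the median, and any good solution reveals its displacement.

The second part thus plays the role of the linear terms of Salehkaleybar et al. (2019). The argument suggests what an algorithm should store.

**Insight 1.** *Later points can move the median, so a summary should describe $\nabla F/n$ everywhere. The accuracy to aim for is $\sqrt\epsilon$, rather than $\epsilon$.*

## 4. The Algorithm and its Space Upper Bound

Set $\delta=10^{-6}\sqrt\epsilon$. Gradients of accuracy $\delta$ suffice in directions where $F$ is well curved. They do not suffice along a line that passes close to most of the points. The server therefore uses gradients to generate a list of candidates, and a second sketch to choose among them.

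Each machine maintains three independent parts. In their description, and in Propositions 2 and 3, $P$, $n$ and $F$ refer to that machine's own points. Uniform samples are kept by reservoir sampling (Vitter, 1985).

**Part S (samples).** Store $n$ and 30 independent uniform points of $P$.

**Part G (gradients).** Let $K=\lceil C_1\Lambda^2/\delta\rceil$, where $C_1$ is a large absolute constant. Store independent uniform points $s_1,\dots,s_K$ of $P$. For $j\le dK$, draw independent frequencies $\omega_j=t_j\theta_j$, where $\theta_j\sim\mathcal N(0,I_d)$ and $\ln t_j$ is independent and uniform on $[-2\Lambda,2\Lambda]$. Store the sums $\sum_{p}e^{-\mathrm i\omega_j\cdot p}$.

These data determine, at each $\omega_j$, the residual
$$\zeta(\omega)=\frac1n\sum_{p\in P}e^{-\mathrm i\omega\cdot p}-\frac1K\sum_{l\le K}e^{-\mathrm i\omega\cdot s_l}.$$
Let $[\zeta]$ denote its projection onto the complex disc of radius $\beta=6\sqrt{\Lambda/K}$. Define
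$$\frac{\hat\nabla F(x)}n=\frac1K\sum_{l\le K}\operatorname{sgn}(x-s_l)+\frac{4\gamma\Lambda}{dK}\sum_{j\le dK}\theta_j\operatorname{Im}\big(e^{\mathrm i\omega_j\cdot x}[\zeta(\omega_j)]\big).\tag{1}$$
The frequencies are regenerated from a short seed (Appendix F).

**Proposition 2.** *Part G uses $O(d\Lambda^3/\delta)$ bits. With probability at least $1-\Gamma^{-4}$, every $x\in X$ satisfies $\|\hat\nabla F(x)-\nabla F(x)\|\le\delta n$.*

The sample makes the residual as small as $\tilde O(K^{-1/2})$, and the $dK$ frequencies gain a second factor $\tilde O(K^{-1/2})$. Each of the two costs $\tilde O(dK)$ bits.

**Part C (comparisons).** This part consists of $O(\Lambda)$ independent copies of the following structure.

Let $k=\lceil3\Lambda^{C_2}/\delta\rceil$, where $C_2$ is a large absolute constant. A *scale* is a power of two $\sigma\in[\Gamma^{-2},2\Gamma^4]$. Store a vector $a\sim\mathcal N(0,I_d)$ and independent vectors $\xi_1,\dots,\xi_k$. Each $\xi_j$ is a standard Gaussian vector divided by an independent uniform number in $[1/2,1]$. The kernel at scale $\sigma$ is
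$$\kappa_\sigma(z)=\gamma\int_{\sigma/2}^{\sigma}e^{-\|z\|^2/2s^2}\,ds=\frac{\gamma\sigma}2\,\mathbb E\cos(\xi_1\cdot z/\sigma).\tag{2}$$

The points are organized as follows.

- *Blocks.* Epoch $e\ge0$ consists of the stream positions in $[2^e,2^{e+1})$. Its center $c=c_e$ is uniform among the first $2^e$ points. Points of the epoch that equal $c$ are only counted. The others form *classes*, one for each power of two $R$, according to $R/2<\|p-c\|\le R$. The $j$th point of a class joins its *block* of capacity $M=2^{\lfloor\log_2j\rfloor}$. The block's tolerance is $\tau=MR/k^2$. The copy aborts if some point has $|a\cdot(p-c)|>\Lambda R$.

- *Slabs.* For each block and scale, put $w=\min(\sigma,R)$. A *slab* is defined by $a\cdot(p-c)\in[jw,(j+1)w)$ for an integer $j$. If $\sigma\ge R$, each slab accepts all its points. If $\sigma<R$, a point is accepted when its slab at scale $2\sigma$ accepts it and has by then accepted more than $\tau/\sigma$ points, including this one. Only slabs that have accepted a point are stored.

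- *Batches.* The $j$th point accepted by a slab joins its *batch* of capacity $\mu=2^{\lfloor\log_2j\rfloor}$. The batch has budget
$$b=\big\lceil\sqrt{\mu w/\tau}\,\big\rceil\le k.$$
Divide the slab into $b$ sub-slabs of equal width. Within each sub-slab, group the batch's points in order of arrival into *strata* of $\lceil\mu/b\rceil$ points, the last possibly incomplete. There are at most $2b$ strata.

For each batch $Q$, store the size and an independent uniform point $s_S$ of every stratum $S$. Also store $\sum_{p\in Q}e^{-\mathrm i\xi_j\cdot p/\sigma}$ for $j\le b$.

To compare $x$ and $y$, put
$$f_\sigma(p)=\kappa_\sigma(y-p)-\kappa_\sigma(x-p),\qquad \zeta_Q(\omega)=\sum_{p\in Q}e^{-\mathrm i\omega\cdot p}-\sum_S|S|e^{-\mathrm i\omega\cdot s_S}.$$
The estimate of $D_Q=\sum_{p\in Q}f_\sigma(p)$ is
$$\hat D_Q=\sum_S|S|f_\sigma(s_S)+\frac{\gamma\sigma}{2b}\sum_{j\le b}\operatorname{Re}\Big(\big(e^{\mathrm i\xi_j\cdot y/\sigma}-e^{\mathrm i\xi_j\cdot x/\sigma}\big)\zeta_Q(\xi_j/\sigma)\Big).\tag{3}$$

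A slab is *selected* if its interval lies within distance $\Lambda^2\sigma$ of $a\cdot(x-c)$ or $a\cdot(y-c)$. A copy sums $\hat D_Q$ over the batches of all selected slabs. It then adds the exact contribution to $F(x)-F(y)$ of the points equal to their centers. An aborted copy returns zero. Let $\hat D(x,y)$ be the median over the copies.

**Proposition 3.** *Part C uses $\tilde O(d/\delta)$ bits. For fixed $x,y\in X$, let*
$$\Phi=F(x)+F(y),\qquad J=\Phi-2F\big(\tfrac{x+y}2\big).$$
*With probability at least $1-\Gamma^{-10}$,*
$$\big|\hat D(x,y)-(F(x)-F(y))\big|\le J/8+\delta^2\Phi.$$

**The server.** From here on, $P$, $n$ and $F$ refer to the whole input, and $\hat\nabla F$ and $\hat D$ are summed over the machines. The server obtains 30 independent uniform points of $P$ from Parts S, choosing machines with probability proportional to their sizes. It then considers every combination of

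- a sampled point $s$;
- a unit vector $\nu$ that is either a normalized difference of two distinct sampled points or the first coordinate vector;
- a power of two $\hat L\in[1/(2n),2\Delta\sqrt d]$;
- an integer $j$ with $|j|\le4/\delta^2$.

For each combination it sets $\eta=\delta^2\hat L$ and $T=\lceil\delta^{-4}\rceil$, and runs
$$x_1=s+j\eta\nu,\qquad x_{t+1}=x_t-\frac\eta n(I-\nu\nu^{\top})\hat\nabla F(\tilde x_t),\qquad t=1,\dots,T.\tag{4}$$
Here $\tilde x_t$ is a nearest point to $x_t$ in $\Gamma^{-1}\mathbb Z^d$. A run stops if $\tilde x_t\notin X$.

Let $\mathcal C$ be the set of all points $\tilde x_t\in X$ produced. Then $|\mathcal C|\le10^6\Lambda\delta^{-6}\le\Gamma^4$. The server outputs
$$\hat x\in\operatorname*{argmin}_{x\in\mathcal C}\ \max_{y\in\mathcal C}\hat D(x,y).\tag{5}$$

**Theorem 4.** *For every $d\ge1$ and $m\ge1$, the algorithm uses $\tilde O(d/\sqrt\epsilon)$ bits per machine, and $F(\hat x)\le(1+\epsilon)F^*$ with probability at least $0.99$. Each update takes time $\operatorname{poly}(d,1/\epsilon,\Lambda)$, and the server takes time $m\cdot\operatorname{poly}(d,1/\epsilon,\Lambda)$.*

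Appendix C derives the theorem from the two propositions, which are proved in Appendices D–F.

## 5. Sketching Spatial Ranks

The map $x\mapsto\nabla F(x)/n$ is the spatial rank function, and its inverse defines the geometric quantiles (Chaudhuri, 1996). For $d=1$ it is a rescaled rank. The next theorem thus extends the familiar $1/\delta$ size of quantile summaries to every dimension.

**Theorem 5.** *Let $\delta\le10^{-6}$. In one pass, $O(d\Lambda^3/\delta)$ bits suffice to approximate $\nabla F/n$ within Euclidean distance $\delta$ on all of $X$, with probability at least $2/3$. If $N\ge1/\delta$ and $\Delta\ge600\sqrt d/\delta$, every summary with this guarantee needs $\Omega(d/\delta)$ bits.*

The upper bound is Proposition 2. The lower bound is proved in Appendix B.

## 6. Discussion

The one-pass space complexity and the one-shot message complexity of the geometric median are both $\tilde\Theta(d/\sqrt\epsilon)$. The coreset lower bounds do not apply because the algorithm never needs accurate costs. It needs accurate cost differences only between points that are both nearly optimal, and for such pairs $J$ is small.

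We have not optimized constants or logarithmic factors, and we make no claim of practical efficiency. The exact logarithmic dependence remains open. So does the case of streams with deletions, since Part C relies on the order of insertions.

## References

- P. Afshani and C. Schwiegelshohn. Optimal coresets for low-dimensional geometric median. *ICML*, 2024.
- A. Andoni, C. Burns, Y. Li, S. Mahabadi and D. Woodruff. Streaming complexity of SVMs. *APPROX*, 2020.
- A. Carmel, R. Krauthgamer and N. Petruschka. Optimal stable coresets for geometric median via uniform sampling. arXiv:2606.30348, 2026.
- P. Chaudhuri. On a geometric notion of quantiles for multivariate data. *JASA*, 1996.
- K. Chen. On coresets for k-median and k-means clustering in metric and Euclidean spaces and their applications. *SIAM J. Comput.*, 2009.
- M. Cohen, Y. T. Lee, G. Miller, J. Pachocki and A. Sidford. Geometric median in nearly linear time. *STOC*, 2016.
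- V. Cohen-Addad, K. G. Larsen, D. Saulpic and C. Schwiegelshohn. Towards optimal lower bounds for k-median and k-means coresets. *STOC*, 2022.
- S. Har-Peled and S. Mazumdar. On coresets for k-means and k-median clustering. *STOC*, 2004.
- S. Heinrich. Monte Carlo complexity of global solution of integral equations. *J. Complexity*, 1998.
- L. Huang, R. Huang, Z. Huang and X. Wu. On coresets for clustering in small dimensional Euclidean spaces. arXiv:2302.13737, 2023.
- P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *J. ACM*, 2006.
- N. Nisan. Pseudorandom generators for space-bounded computation. *Combinatorica*, 1992.
- A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.
- S. Salehkaleybar, A. Sharifnassab and S. J. Golestani. One-shot federated learning: theoretical limits and algorithms to achieve them. arXiv:1905.04634, 2019.
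- I. J. Schoenberg. Metric spaces and completely monotone functions. *Ann. of Math.*, 1938.
- N. Shrivastava, C. Buragohain, D. Agrawal and S. Suri. Medians and beyond: new aggregation techniques for sensor networks. *SenSys*, 2004.
- J. Vitter. Random sampling with a reservoir. *ACM TOMS*, 1985.
- X. Zhu, Y. Tian, L. Huang and Z. Huang. Space complexity of Euclidean clustering. arXiv:2403.02971, 2024.

# Appendices

## A. Preliminaries

Besides Hoeffding's inequality for bounded variables, we use three standard facts.

**Sub-Gaussian averages.** Let $Y_1,\dots,Y_T$ be i.i.d. with $\mathbb E e^{Y_1^2/v^2}\le2$. Their average deviates from its mean by more than $t$ with probability at most $2\exp(-\Omega(Tt^2/v^2))$.

**Fano's inequality.** If a uniform element $v$ of a set $V$ can be recovered from $Y$ with probability $2/3$, then $I(Y;v)\ge\frac23\log_2|V|-1$.

**Nisan's generator** (Nisan, 1992). For $T\le2^S$, there is a generator that stretches $O(S\log T)$ random bits to $T$ blocks of $S$ bits. Each block is computable in time $\operatorname{poly}(S)$ and space $O(S\log T)$. For any read-once branching program of width $2^S$ that reads the blocks in order, the generator changes the acceptance probability by at most $2^{-S}$.

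## B. Proofs of Theorems 1 and 5

### B.1 The construction

The number of integer vectors with $\|z\|^2\le d$ is at most $e^d(\sum_{j\in\mathbb Z}e^{-j^2})^d\le5^d$. Greedy selection therefore gives $V\subseteq\{1,\dots,40\}^d$ with $|V|\ge8^d$ and pairwise distances at least $\sqrt d$. Its elements have norm at most $r=40\sqrt d$.

Let $\ell=q^2$ for a positive integer $q$. If $d\ge2$, put $A=\lceil128rq\rceil$ and let $\alpha_1,\dots,\alpha_\ell$ be the points $A(i_1,i_2,0,\dots,0)$ with $1\le i_1,i_2\le q$. If $d=1$, let $\alpha_j=100j$.

For every $i$ and all vectors $z_j$ of norm at most $2r$,
$$\sum_{j\ne i}\big\|\operatorname{sgn}(\alpha_i-\alpha_j+z_j)-\operatorname{sgn}(\alpha_i-\alpha_j)\big\|\le\tfrac14.\tag{6}$$
Indeed, for $d=1$ every term vanishes. For $d\ge2$, the $j$th term is at most $4r/\|\alpha_i-\alpha_j\|$. At most $8t$ grid points lie at $\ell_\infty$-distance $tA$ from $\alpha_i$, so the sum is at most $32rq/A\le1/4$.

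The first part of the input consists of the points $p_j=\alpha_j+v_j$, with the $v_j$ independent and uniform in $V$. Let $Y$ be a $B$-bit summary of these points, and let $U$ be the shared randomness. Suppose each $v_i$ can be recovered from $(Y,U)$ with probability $2/3$. Independence and Fano's inequality then give
$$B\ge I(Y;v_1,\dots,v_\ell\mid U)\ge\sum_iI(Y;v_i\mid U)\ge\ell(2d-1).\tag{7}$$

### B.2 Recovery from an approximate median

Take the largest $q$ with $\epsilon\ell^2\le10^{-5}$. To recover $v_i$, append the points $2\alpha_i-\alpha_j$ for $j\ne i$, or give them to the second machine. They do not depend on $v_1,\dots,v_\ell$. The assumed bounds on $N$ and $\Delta$ accommodate this input.

Write $F(x)=\|x-p_i\|+G(x)$. Then
$$\nabla G(p_i)=\sum_{j\ne i}\big[\operatorname{sgn}(\alpha_i-\alpha_j+v_i-v_j)-\operatorname{sgn}(\alpha_i-\alpha_j-v_i)\big].$$
By (6), this vector has norm at most $1/2$. Convexity of $G$ gives $F(x)\ge F(p_i)+\frac12\|x-p_i\|$, so $p_i$ is the median.

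There are fewer than $2\ell$ points, each within distance $258r\ell$ of $p_i$. Hence $F^*\le20640\sqrt d\,\ell^2$. A successful output therefore satisfies
$$\|\hat x-p_i\|\le2\epsilon F^*<\sqrt d/2,$$
which determines $v_i$. Since $\ell=\Omega(\epsilon^{-1/2})$, Theorem 1 follows from (7). ∎

### B.3 Recovery from spatial ranks

Take the largest $q$ with $\ell\le1/(10\delta)$, and use only $p_1,\dots,p_\ell$. For $v\in V$, inequality (6) shows that
$$\nabla F(\alpha_i+v)-\sum_{j\ne i}\operatorname{sgn}(\alpha_i-\alpha_j)$$
has norm at most $1/4$ if $v=v_i$, and at least $3/4$ otherwise. A successful summary gives all these vectors to within $\delta\ell\le1/10$. It thus determines $v_i$, and (7) gives the lower bound in Theorem 5. ∎

## C. Proof of Theorem 4

We first show that $\mathcal C$ contains a good point, and then that (5) selects one. Assume the conclusion of Proposition 2 for every nonempty machine. By summation, it also holds for the whole input.

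### C.1 A good candidate exists

If $F^*=0$, every sampled point is optimal and belongs to $\mathcal C$. Otherwise $F^*\ge1$, and $L=F^*/n$ lies in $[1/n,2\Delta\sqrt d]$. Call $x$ *flat* if
$$\mathcal E(x)\le n\delta\|x-x^*\|+10n\delta^2L.$$
Call a flat point *stray* if $\|x-x^*\|>10^6\delta L$. A flat point that is not stray satisfies
$$\mathcal E(x)\le(10^6+10)\delta^2F^*\le\epsilon F^*/6.\tag{8}$$

**Lemma 6.** *With probability at least $1-2(2/3)^{30}$, one of the server's vectors $\nu$ satisfies $|\nu\cdot(x-x^*)|\ge\frac12\|x-x^*\|$ for all stray $x$.*

*Proof.* We may assume that a stray point $x$ exists. Write $x-x^*=hu$ with $h>0$ and $\|u\|=1$. Then $\mathcal E(x)\le2n\delta h$.

For $p\ne x^*$, put $e_p=\operatorname{sgn}(x^*-p)$. By optimality of $x^*$, we can give all points equal to $x^*$ a common vector $e_p$ of norm at most one, so that $\sum_pe_p=0$. Define
$$q_p=\|x^*-p\|,\qquad B_p=\|x-p\|-e_p\cdot(x-p)\ge0.$$
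Then $\sum_pB_p=\mathcal E(x)$. Since $x-p=hu+q_pe_p$, and $e_p$ is a unit vector unless $q_p=0$,
$$h^2\big(1-(u\cdot e_p)^2\big)=\|x-p\|^2-(e_p\cdot(x-p))^2\le2(h+q_p)B_p.$$
By Cauchy–Schwarz,
$$\frac1n\sum_p\sqrt{1-(u\cdot e_p)^2}\le\frac{\sqrt{2n(h+L)\mathcal E(x)}}{nh}\le2\sqrt{\delta+\delta L/h}<\frac1{200}.$$
So at least 90% of the points satisfy $1-(u\cdot e_p)^2\le1/400$. For each of them, $e_p$ is within $0.1$ of $u$ or of $-u$.

This has two consequences. First, the same holds for the direction $u'$ of any other stray point. Some $e_p$ is close to both lines, so $|u\cdot u'|\ge0.98$. Second, $\sum_pu\cdot e_p=0$ implies that neither sign accounts for more than a fraction $1/1.9$ of the points. Each sign therefore accounts for at least a third.

With the stated probability, the sample contains a point $p$ of positive sign and a point $p'$ of negative sign. They cannot both equal $x^*$, so
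$$p'-p=q_pe_p-q_{p'}e_{p'}=(q_p+q_{p'})(u+z)\ne0,\qquad\|z\|\le0.1.$$
For $\nu=\operatorname{sgn}(p'-p)$, we get $|\nu\cdot u'|\ge0.88/1.1>1/2$. ∎

Except with probability $2^{-30}$, some sampled point $s$ is within $2L$ of $x^*$. Consider the run (4) with this $s$, the vector $\nu$ of Lemma 6, and $\hat L\in(L/2,L]$. Choose $j$ so that the hyperplane $H=x_1+\nu^\perp$ is within $\eta\le\delta^2L$ of $x^*$. Let $y$ be the projection of $x^*$ onto $H$. Since $x_1$ is the projection of $s$, we have $\|x_1-y\|\le2L$.

The vectors $g_t=\hat\nabla F(\tilde x_t)/n$ have norm at most 2. By induction, the iterates have norm at most $17\Delta\sqrt d/\delta^2\le\Gamma-1$, so the run does not stop early. Expanding $\|x_{t+1}-y\|^2$ and summing over $t$ gives
$$\frac1T\sum_tg_t\cdot(x_t-y)\le\frac{4L^2}{2\eta T}+2\eta\le6\delta^2L.$$

Fix $t$ with $g_t\cdot(x_t-y)\le6\delta^2L$. Both $\|\tilde x_t-x_t\|$ and $\|y-x^*\|$ are at most $\delta^2L$. Therefore
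$$\mathcal E(\tilde x_t)\le\nabla F(\tilde x_t)\cdot(\tilde x_t-x^*)\le n\delta\|\tilde x_t-x^*\|+10n\delta^2L,$$
so $\tilde x_t$ is flat. Also $|\nu\cdot(\tilde x_t-x^*)|\le2\delta^2L$, so by Lemma 6 it is not stray. Hence it satisfies (8).

### C.2 Selection

The set $\mathcal C$ is independent of Parts C. Except with probability $1/\Gamma$, Proposition 3 thus holds for all pairs of candidates on all nonempty machines.

The quantities $J$ and $\Phi$ add over machines, and for the whole input $J\le\mathcal E(x)+\mathcal E(y)$. Consequently,
$$\big|\hat D(x,y)-\mathcal E(x)+\mathcal E(y)\big|\le\tfrac14\big(\mathcal E(x)+\mathcal E(y)\big)+\epsilon F^*/6.$$
Let $x_0\in\mathcal C$ satisfy $\mathcal E(x_0)\le\epsilon F^*/6$. By (5),
$$\tfrac34\mathcal E(\hat x)-\tfrac54\mathcal E(x_0)-\tfrac\epsilon6F^*\le\hat D(\hat x,x_0)\le\max_y\hat D(x_0,y)\le\tfrac54\mathcal E(x_0)+\tfrac\epsilon6F^*.$$
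This gives $\mathcal E(\hat x)\le\epsilon F^*$. The failure probabilities sum to less than $0.01$.

The server evaluates (5) by two nested loops that regenerate the candidates, so it does not store $\mathcal C$. The space and time bounds follow from the sizes of the sketches and of $\mathcal C$. ∎

## D. Proof of Proposition 2

In this appendix and the next, we use exact arithmetic and fully independent random variables. Appendix F removes these assumptions.

**The mean.** Gaussian integration by parts gives $\mathbb E[\theta\sin(t\theta\cdot z)]=tz\,e^{-t^2\|z\|^2/2}$. The density of $t$ is $1/(4\Lambda t)$ on $[\Gamma^{-2},\Gamma^2]$. Hence
$$4\gamma\Lambda\,\mathbb E[\theta\sin(\omega\cdot z)]=\operatorname{sgn}(z)\,\gamma\int_{\|z\|/\Gamma^2}^{\|z\|\Gamma^2}e^{-s^2/2}\,ds.$$
A difference $z$ of two points of $X$ is zero or has norm in $[1/\Gamma,2\Gamma]$. For such $z$, the right side is within $2/\Gamma$ of $\operatorname{sgn}(z)$. Thus, for any fixed sample, the version of (1) without clipping has bias at most $4/\Gamma$.

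**Clipping.** For fixed $\omega$, apply Hoeffding's inequality to the real and imaginary parts of $\zeta(\omega)$. This gives
$$\Pr(|\zeta(\omega)|>\beta)\le4e^{-K\beta^2/4}=4\Gamma^{-9}.$$
By Markov's inequality, except with probability $4\Gamma^{-5}$, the sample satisfies $\Pr_\omega(|\zeta(\omega)|>\beta)\le\Gamma^{-4}$. Fix such a sample.

Since $|\zeta|\le2$, Cauchy–Schwarz shows that clipping changes the mean in any unit direction by at most $8\Lambda\Gamma^{-2}$. The total bias is therefore at most $5/\Gamma$.

**Concentration.** Fix $x\in X$ and a unit vector $u$. The component along $u$ of the second term of (1) is the average of $dK$ i.i.d. variables
$$Y_j=4\gamma\Lambda(u\cdot\theta_j)\operatorname{Im}\big(e^{\mathrm i\omega_j\cdot x}[\zeta(\omega_j)]\big),\qquad|Y_j|\le4\Lambda\beta\,|u\cdot\theta_j|.$$
For large $C_1$, this average deviates from its mean by more than $\delta/8$ with probability at most
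$$2\exp\big(-\Omega(dK^2\delta^2/\Lambda^3)\big)\le\Gamma^{-9d}.\tag{9}$$

Take a union bound over $X$ and a $1/2$-net of the unit sphere of size at most $5^d$. Along every net direction the error is at most $\delta/8+5/\Gamma<\delta/2$. Its norm is therefore at most $\delta$.

Finally, the sketch stores $O(dK)$ numbers of $O(\Lambda)$ bits each. ∎

## E. Proof of Proposition 3

We show that one copy achieves the claimed error with probability at least $0.9$. The median of $O(\Lambda)$ copies then fails with probability at most $\Gamma^{-10}$.

There are at most $2\Lambda$ epochs, $O(\Lambda^3)$ blocks, $O(\Lambda)$ scales, and $O(\Lambda)$ batches per slab. No hidden factor below depends on $k$.

### E.1 Space and rejected points

Fix a block and a scale. By the abort rule, at most $4\Lambda R/w$ slabs are stored. If $\sigma<R$, the parent of each stored slab has accepted more than $\tau/\sigma$ points. In that case there are also at most $2M\sigma/\tau=2k^2\sigma/R$ stored slabs. Using the first bound when $w\ge R/k$ and the second otherwise, there are at most $4\Lambda k$.

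Suppose slab $I$ accepts $n_I$ points. The budgets of its batches sum to $O(\Lambda+\sqrt{n_Iw/\tau})$. By Cauchy–Schwarz,
$$\sum_I\sqrt{n_Iw/\tau}\le\sqrt{\frac{4\Lambda R}w\cdot\frac{Mw}\tau}=2\sqrt\Lambda\,k.$$
The total budget is thus $\tilde O(k)$, and the space is $\tilde O(dk)$.

When $\sigma<R$, a slab rejects at most $2\tau/\sigma$ points. Indeed, each rejected point was either rejected by the parent or was among the first $\lfloor\tau/\sigma\rfloor$ points that the parent accepted. The bound follows by induction from scale $R$ downward.

### E.2 Geometry and two good events

If $x=y$, or if all points coincide, the estimate is exact. Otherwise $\Phi\ge1$, and we write $x-y=hu$ with $h>0$ and $\|u\|=1$.

Let $\pi(p)$ be the projection of $p$ onto the line through $x$ and $y$. Define
$$\rho_p=\|p-\pi(p)\|,\qquad J_p=\|x-p\|+\|y-p\|-\|x+y-2p\|.$$
Then $J_p\ge0$ and $J=\sum_pJ_p$.

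**Lemma 7.** *If $\rho_p>0$, $z\in\{x,y\}$ and $D=\|z-p\|$, then*
$$J_p\ge\frac{h^2\rho_p^2}{4D(D+h)^2}.$$

*Proof.* Let $D'\le D+h$ be the distance from $p$ to the other endpoint, and let $\phi$ be the angle at $p$. Computing the triangle's area in two ways gives $DD'\sin\phi=h\rho_p$. Hence
$$2(D+D')J_p\ge(D+D')^2-\|x+y-2p\|^2=2DD'(1-\cos\phi)\ge\frac{h^2\rho_p^2}{DD'}.$$
The claim follows from $2(D+D')DD'\le4D(D+h)^2$. ∎

**The projection.** Let $\mathcal A$ be the event that $|a\cdot u|\ge1/100$ and that $|a\cdot v|\le\Lambda\|v\|$ for all vectors $v$ of the forms $p-c$, $p-x$, $p-y$ and $p-\pi(p)$. Here $c$ is the center of the epoch of $p$. For any choice of centers, $\Pr(\mathcal A)\ge0.99$. On $\mathcal A$, the copy does not abort.

**The centers.** We have $\mathbb E[2^e\|c_e-z\|]\le F(z)$ for every $z$. So the event
$$\mathcal B:\quad\sum_e2^e\big(\|c_e-x\|+\|c_e-y\|\big)\le200\Lambda\Phi$$
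has probability at least $0.99$.

The class containing a block of capacity $M$ has between $M$ and $2^e$ points, each farther than $R/2$ from $c_e$. Thus $MR/2\le F(z)+2^e\|c_e-z\|$. On $\mathcal B$, for each $p$ in the block and $z\in\{x,y\}$,
$$\tau\Big(1+\frac{\|z-p\|}R\Big)\le\frac{2MR+M\|c_e-z\|}{k^2}\lesssim\frac\Phi{k^2}.\tag{10}$$
From now on, fix centers that satisfy $\mathcal B$.

### E.3 The omitted terms

The identity $\|z\|=\gamma\int_0^\infty(1-e^{-\|z\|^2/2s^2})\,ds$ gives
$$\Big|\,\|x-p\|-\|y-p\|-\sum_\sigma f_\sigma(p)\Big|\le\Gamma^{-2}+\int_{\Gamma^4}^\infty\frac{(2\Gamma)^2}{2s^2}\,ds=3\Gamma^{-2}.$$

Assume $\mathcal A$. If the slab of $p$ at scale $\sigma$ is not selected, then $p$ is farther than $\Lambda\sigma$ from both $x$ and $y$. In that case $|f_\sigma(p)|\le\sigma e^{-\Lambda^2/2}\le2\Gamma^{-11}$.

For each block and scale $\sigma<R$, there are $O(\Lambda^2)$ selected slabs. Each rejects at most $2\tau/\sigma$ points, and always $|f_\sigma(p)|\le\sigma$. By (10), the rejected points of all selected slabs contribute $\tilde O(\Phi/k^2)$.

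The copy's error is therefore at most
$$|Z|+\tilde O(\Phi/k^2)+4n\Gamma^{-2},\qquad Z=\sum_{Q\text{ selected}}(\hat D_Q-D_Q).\tag{11}$$
The sum defining $Z$ has $\Lambda^{O(1)}$ terms, because a block stores only $O(\Lambda)$ slabs at each scale $\sigma\ge R$.

### E.4 The variance

Put $W_\sigma(p)=\min(h,\sigma)^2\min(1,\rho_p/\sigma)^2$.

**Lemma 8.** *For fixed $a\in\mathcal A$, every batch $Q$ satisfies*
$$\mathbb E(\hat D_Q-D_Q)^2\lesssim\frac\tau w\sum_{p\in Q}W_\sigma(p)+\tau^2.$$

*Proof.* If $b\ge\mu$, the strata are singletons and the error is zero. Otherwise each stratum has at most $2\mu/b$ points.

Given the sampled points, (2) shows that (3) is unbiased. Writing $\omega=\xi_1/\sigma$, we get
$$\mathbb E(\hat D_Q-D_Q)^2\le\frac{\sigma^2}b\,\mathbb E\big[\,|e^{\mathrm i\omega\cdot(x-y)}-1|^2\,|\zeta_Q(\omega)|^2\big].$$

For each stratum $S$, choose a point $t_S$ on the line through $x$ and $y$ that lies in the sub-slab of $S$. This is possible because $a\cdot u\neq0$. For $p\in S$, the event $\mathcal A$ gives $|a\cdot(\pi(p)-t_S)|\le w/b+\Lambda\rho_p$. Hence
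$$\|p-t_S\|\le\rho_p+100(w/b+\Lambda\rho_p).$$

For fixed $\omega$, the strata contribute independent centered terms to $\zeta_Q(\omega)$. A variance is at most the second moment about any fixed value, so
$$\mathbb E\big[|\zeta_Q(\omega)|^2\mid\omega\big]\le\frac{2\mu}b\sum_S\sum_{p\in S}|e^{\mathrm i\omega\cdot(p-t_S)}-1|^2.$$
Moreover, $(\mathbb E|e^{\mathrm i\omega\cdot v}-1|^4)^{1/2}=O(\min(1,\|v\|/\sigma)^2)$ for every $v$. Cauchy–Schwarz now yields
$$\mathbb E(\hat D_Q-D_Q)^2\lesssim\frac\mu{b^2}\sum_{p\in Q}\Big(W_\sigma(p)+\frac{w^2}{b^2}\Big).$$
The lemma follows from $|Q|\le\mu$ and $\mu w/b^2\le\tau$. ∎

The next lemma charges the noise caused by a point to the curvature that the point supplies.

**Lemma 9.** *Let $z\in\{x,y\}$ and $D=\|z-p\|$. Then*
$$\Pr\big(\mathcal A,\ |a\cdot(z-p)|\le2\Lambda^2\sigma\big)\,W_\sigma(p)\lesssim\min(\sigma,D)\,J_p.$$

*Proof.* We may assume that $\rho_p>0$ and that the event is nonempty. On the event, $\|z-\pi(p)\|\le100(2\Lambda^2\sigma+\Lambda\rho_p)$. Hence $D\lesssim\max(\sigma,\rho_p)$, and
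$$\sqrt{W_\sigma(p)}=\rho_p\,\frac{\min(h,\sigma)}{\max(\sigma,\rho_p)}\lesssim\rho_p\min(1,h/D)\le\frac{2h\rho_p}{D+h}.$$
Lemma 7 gives $W_\sigma(p)\lesssim DJ_p$. Since $a\cdot(z-p)\sim\mathcal N(0,D^2)$, the probability is $\lesssim\min(\sigma,D)/D$. Multiplying these bounds proves the lemma. ∎

A point in a selected slab satisfies $|a\cdot(z-p)|\le2\Lambda^2\sigma$ for some $z\in\{x,y\}$. Also, $\min(\sigma,D)/w\le1+D/R$.

Apply Cauchy–Schwarz to the $\Lambda^{O(1)}$ terms of $Z$, followed by Lemma 8, Lemma 9 and (10). With $\tau$ and $R$ taken from the block of $p$,
$$\mathbb E[Z^2\mathbf 1_{\mathcal A}]\lesssim\sum_{\sigma,\,p}\ \sum_{z\in\{x,y\}}\tau\Big(1+\frac{\|z-p\|}R\Big)J_p+\frac{\Phi^2}{k^4}\lesssim\frac{\Phi J}{k^2}+\frac{\Phi^2}{k^4}.$$

By Markov's inequality and (11), there is an absolute constant $C_2$ such that, with overall probability at least $0.9$, the error is at most
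$$\Lambda^{C_2}\Big(\frac{\sqrt{\Phi J}}k+\frac\Phi{k^2}\Big)+\frac{4n}{\Gamma^2}\le\frac J8+\frac{3\Lambda^{2C_2}\Phi}{k^2}+\frac{4n}{\Gamma^2}.$$
For $k=\lceil3\Lambda^{C_2}/\delta\rceil$ and $\Phi\ge1$, this is at most $J/8+\delta^2\Phi$. ∎

## F. Random Bits and Precision

Every scalar is represented with $O(\Lambda)$ bits, to accuracy $\Gamma^{-C}$ for a sufficiently large constant $C$. Using coins of this precision for sampling changes the relevant probabilities by less than $\Gamma^{-20}$.

**Part G.** Storing all $dK$ frequencies would be too expensive. Following Indyk (2006), we generate them pseudorandomly.

First discretize. Generate each $t_j$ and each coordinate of $\theta_j$ from $O(\Lambda)$ bits, rounding the Gaussian coordinates symmetrically toward zero. These coordinates remain independent, symmetric, and dominated in magnitude by Gaussians. Thus $u\cdot\theta_j$ remains sub-Gaussian, and (9) still holds. Clipping is Lipschitz, so the mean of $Y_j$ changes by at most $1/\Gamma$.

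Now fix the input, the sample, $x$ and $u$. Round each $Y_j$ to a multiple of $1/\Gamma$. A read-once branching program of width $\Gamma^{O(1)}$ can read the frequencies in order, sum the rounded values, and test their deviation.

Nisan's generator, with $S=O(d\Lambda)$ and $dK$ blocks, fools this program to within $\Gamma^{-9d}$. Its seed has $O(d\Lambda^2)$ bits. The failure probability in (9) at most doubles, and the error grows by $O(1/\Gamma)$. Appendix D has room for both changes.

**Part C.** Each copy stores $a,\xi_1,\dots,\xi_k$ explicitly, which takes $\tilde O(dk)$ bits. Its discrete decisions compare numbers $a\cdot(z-c)$, for $z\in P\cup\{x,y\}$, with $\Gamma^{O(1)}$ possible thresholds. Each such number is either identically zero or has density at most $\Gamma$.

For large $C$, rounding therefore changes none of these decisions, except with probability $1/\Gamma$. Outside a further event of probability $1/\Gamma$, it changes the estimate by at most $1/\Gamma$. Each copy still succeeds with probability above $0.8$, which suffices for the median.

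**The server.** Rounding in (4) adds at most $1/\Gamma^2$ to the average inner product bounded in Appendix C.1, and to the distance of the iterates from $H$. That argument used $\|g_t\|\le2$, whereas in fact $\|g_t\|\le1+\delta$. The resulting slack absorbs the rounding.
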